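# Combinatorial Multi-Armed Bandits with Fairness Constraints: The Minimax Regret for Every Quota Vector

Claude

*Autonomous unpublished manuscript*

## Abstract

In the fair combinatorial multi-armed bandit (MAB) problem, a learner pulls at most $m$ of $N$ arms per round, owes arm $i$ a fraction $\xi_i$ of the rounds, and maximizes an $L$-Lipschitz concave function of its average reward. Chen et al. (2025) give a regret bound of $\mathcal O(L\sqrt{mNT\ln(NT/\delta)})$ with asymptotic fairness. We determine the minimax expected regret for every quota vector, up to universal constants and an additive $\mathcal O(LN\ln 2N)$ term. It is $L(\Gamma+\sqrt m)\sqrt T$ for concave objectives and $L\Gamma\sqrt T$ for the linear one. The coefficient $\Gamma\le\sqrt{3mN}$ comes from one scalar equation in the quotas and can be far below $\sqrt{mN}$. Our algorithm is deterministic and pulls arm $i$ at least $\lfloor\xi_it\rfloor$ times by every round $t$. Its bound also holds with probability $1-\delta$, at the cost of a factor $\sqrt{\ln(e/\delta)}$.

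## 1. Introduction

Multi-armed bandits model repeated decisions among options whose quality must be learned by trying them. In wireless scheduling, advertising and federated learning, several options are chosen at once, and each may be entitled to a minimum share of the rounds. The value of the outcome is often a concave function of the reward collected.

Chen et al. (2025), extending Xu et al. (2020), study a model with all these features. Their main result (Theorem 3) states that, with probability $1-\delta$, the quotas are met as $T\to\infty$ and the regret is

$$\mathcal O\Big(L\sqrt{mNT\ln(NT/\delta)}\Big).\tag{1}$$

However, (1) does not depend on the quotas, although they make learning easier in two ways. They leave fewer pulls to be misallocated, and they supply samples that the benchmark also pays for. Moreover, an asymptotic guarantee promises an arm nothing at any given round.

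In this paper, we quantify both effects while enforcing the quotas at all times. Our contributions are as follows.

- We replace $\sqrt{mN\ln(NT/\delta)}$ in the leading term of (1) by $(\Gamma+\sqrt m)\sqrt{\ln(e/\delta)}$, where $\Gamma$ is defined in Eq. (5). The full bound is $\mathcal O(L\sqrt{mNT\ln(e/\delta)})$ for every $T$ (Theorem 1).
- We replace asymptotic fairness by a sure guarantee of $\lfloor\xi_it\rfloor$ pulls by every round $t$, for any $m$ and any feasible quotas.
- We prove a matching lower bound on the expected regret for each quota vector separately. It holds even for algorithms whose total shortfall grows at a small linear rate (Theorem 2).

## 2. Related Work

Li et al. (2019) introduce minimum selection fractions for combinatorial sleeping bandits, and ask for tighter bounds and for nonlinear objectives. Patil et al. (2021) guarantee $\lfloor\xi_it\rfloor$ pulls at all times when $m=1$ and $\xi_i<1/N$, with gap-free regret $\mathcal O(\sqrt{T\ln T})$. Liu et al. (2022) treat multiple pulls with a linear objective. They obtain a gap-dependent constant regret, and also $\widetilde{\mathcal O}(\sqrt T)$ gap-free regret with zero violation with high probability. Agrawal and Devanur (2014) develop bandits with concave objectives. None of these works determines how the minimax regret depends on the quotas.

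Without quotas, the MOSS index of Audibert and Bubeck (2009) removes the logarithm from the UCB bound, and Degenne and Perchet (2016) give an anytime version. Our index and its peeling analysis adapt theirs. Ye et al. (2025) study a combinatorial variant of MOSS, and Zimmert et al. (2019) attain the optimal linear-objective rates for choosing $m$ of $N$ arms. Mandatory pulls also resemble free observations (Degenne et al., 2018) and offline data (Cheung & Lyu, 2024; Sentenac et al., 2025). The last two works give rates that depend on all the offline sample sizes and are tight up to logarithmic factors. Unlike an offline sample, a mandatory pull occupies a slot and has a deadline.

We use two ideas from scheduling. Baruah et al. (1996) construct proportionate-fair schedules for fixed rates. Kuszmaul (2020) proves that the greedy rule has backlog $\mathcal O(\log N)$ in the multi-processor cup game, where rates vary adaptively. Our scheduler lets the former override the latter, so we prove the backlog bound again for the modified rule. Like Kuszmaul's proof, ours examines rounds that set a record.

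## 3. System Model

Let $\mathcal N=\{1,\dots,N\}$ and let $1\le m\le N$ be an integer. The rewards $r_i(t)\in[0,1]$ are independent over arms and rounds. Those of arm $i$ have a fixed unknown law with mean $\mu_i$. In round $t\le T$, the algorithm chooses $Y(t)\in\{0,1\}^N$ with $\sum_iY_i(t)\le m$ and observes the rewards of the pulled arms. Write

$$n_i(t)=\sum_{\tau\le t}Y_i(\tau),\qquad R(t)=\sum_{\tau\le t}Y(\tau)\cdot r(\tau).$$

The algorithm knows $T$, an objective $f$, and quotas $\xi\in[0,1]^N$ with $\sum_i\xi_i\le m$.

**Assumption 1.** *The function $f:[0,m]\to\mathbb R$ is concave and $L$-Lipschitz. It need not be monotone.*

Throughout, $C$ is a universal constant that may change between occurrences. For a vector $y$ and a set $S$ of arms, $y(S)=\sum_{i\in S}y_i$.

### 3.1 Characterizing the Optimal Solutions

We use the benchmark and regret of Chen et al. (2025):

$$\mathrm{OPT}=\max\Big\{f(x\cdot\mu):\xi\le x\le\mathbf 1,\ \sum_ix_i\le m\Big\},\qquad \mathrm{Reg}_T=T\big(\mathrm{OPT}-f(R(T)/T)\big).$$

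Let $\mathcal P=\{x:\xi\le x\le\mathbf 1,\ \sum_ix_i=m\}$. A linear function is maximized over $\mathcal P$ by its *greedy point*: start at $\xi$ and raise coordinates toward 1, in decreasing order of their coefficients, until the sum is $m$.

Let $x^*$ be the greedy point for $\mu$. Put $a=\xi\cdot\mu$ and $b=x^*\cdot\mu$, and fix a maximizer $z^*$ of $f$ on $[0,m]$.

**Lemma 1.** *$\mathrm{Reg}_T$ is at most $L$ times the distance from $R(T)$ to the interval $[T\min\{z^*,b\},\,T\max\{z^*,a\}]$.*

*Proof.* We have $\mathrm{OPT}=\max_{[a,b]}f$. The interval $[\min\{z^*,b\},\max\{z^*,a\}]$ is $[z^*,a]$, $\{z^*\}$ or $[b,z^*]$, according as $z^*$ lies below, in or above $[a,b]$. In each case concavity gives $f\ge\mathrm{OPT}$ on it. Now apply the Lipschitz condition. □

### 3.2 Performance Metrics and the Quota Coefficient

We call an algorithm *anytime fair* if, on every run,

$$n_i(t)\ge\lfloor\xi_it\rfloor\qquad\text{for all }i\text{ and }t\le T.\tag{2}$$

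Define

$$s=m-\sum_i\xi_i,\qquad \kappa=\min\{s,N-m\},\qquad d_i=1-\xi_i,\qquad c_i=\min\{d_i,s\}.$$

Thus $s$ is the number of free pulls per round, and $\sum_id_i=s+N-m$. If $\kappa=0$, then $\mathcal P$ is a single point and we set $\Gamma=0$. Otherwise let

$$\psi(u)=\sum_{i=1}^N\min\{c_i,1/u\}\,e^{-\xi_iu},\qquad h=\min\{u\ge1:\psi(u)\le s/3\}.\tag{3}$$

The function $\psi$ is continuous and nonincreasing, with $\psi(1)\ge s/e$ and $\psi(u)\le N/u$. Hence $1<h\le3N/s$, and

$$p_i:=\min\{c_i,1/h\}\,e^{-\xi_ih}\quad\text{satisfies}\quad\sum_ip_i=s/3.\tag{4}$$

The *quota coefficient* is

$$\Gamma=\kappa\sqrt{h\ln(es/\kappa)}.\tag{5}$$

Since $\ln(ez)\le z$, we have $\Gamma^2\le\kappa sh\le3\kappa N\le3mN$.

To interpret (3), consider gaps of size $\sqrt{h/T}$. The mandatory samples of arm $i$ miss such a gap with probability about $e^{-\xi_ih}$. The arm then takes up about $T\min\{c_i,1/h\}$ free pulls. Eq. (3) balances this demand against the supply $sT$.

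## 4. Algorithm Design for Combinatorial MAB Selection

The algorithm has three parts. A template sets deadlines for mandatory pulls, an index selects a fractional allocation, and queues turn that allocation into pulls.

### 4.1 A Fair Template

The next lemma is the existence of proportionate-fair schedules (Baruah et al., 1996). We include the short flow argument.

**Lemma 2.** *There are sets $F(1),\dots,F(T)\subseteq\mathcal N$ of size at most $m$ such that $A_i(t)=|\{\tau\le t:i\in F(\tau)\}|$ satisfies $\lfloor\xi_it\rfloor\le A_i(t)\le\lceil\xi_it\rceil$ for all $i,t$.*

*Proof.* Join a source to a node for each round $t$ with capacity $m$, and that node to each node $(i,t)$ with capacity 1. Join $(i,t)$ to $(i,t+1)$ with lower bound $\lfloor\xi_it\rfloor$ and capacity $\lceil\xi_it\rceil$. Identify all nodes $(i,T+1)$ with the sink. Sending $\xi_i$ from each round $t$ to $(i,t)$ gives a feasible flow. All bounds are integers, so there is an integral feasible flow. Let $F(t)$ contain the arms that receive a unit from round $t$. □

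Arm $i$ is *due* in round $t$ if $n_i(t-1)<A_i(t)$.

### 4.2 Estimating the Rewards

Suppose $\kappa>0$. For a parameter $\delta\in(0,1]$, put $\gamma=\ln\frac{es}{\kappa\delta}\ge1$ and

$$\mathrm{rad}(n,t)=\sqrt{\frac{\gamma+\ln^+\!\big(t/(hn)\big)}{n}}.$$

Let $\bar\mu_{i,n}$ be the average of the first $n$ observations of arm $i$. With $n=n_i(t-1)$, the index is

$$U_i(t)=\min\{1,\ \bar\mu_{i,n}+\mathrm{rad}(n,t)\},\tag{6}$$

and $U_i(t)=1$ if $n=0$. When $\kappa=0$, set $U_i(t)=1$ throughout.

### 4.3 Selection Algorithm Design

To handle a nonmonotone $f$, the algorithm drops all optional pulls whenever its average reward exceeds $z^*$. This is a one-dimensional form of the steering rule of Blackwell (1956).

> **Algorithm 1: Quota-Tracking Index (QTI)**
>
> Set $Q(0)=\mathbf 0$. For $t=1,\dots,T$:
>
> 1. If $R(t-1)>z^*\cdot(t-1)$, the round is *resting* and $x(t)=\xi$. Otherwise it is *active* and $x(t)$ is the greedy point for $U(t)$.
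> 2. Put $w_i(t)=Q_i(t-1)-x_i(t)$.
> 3. Pull every due arm. In an active round, also pull the remaining arms with the smallest $w_i(t)$, until $m$ arms are pulled in total.
> 4. Set $Q_i(t)=(w_i(t)+Y_i(t))^+$.

Ties are broken by arm number. Once $h$, $z^*$ and the template have been computed, a round takes $\mathcal O(N\log N)$ operations.

The queue $Q_i$ records how far arm $i$ is ahead of its fractional allocation. If the arm falls behind, Step 4 cancels the debt. The cancelled amount is $\phi_i(t)=(x_i(t)-Y_i(t)-Q_i(t-1))^+$. It satisfies

$$0\le\phi_i(t)\le x_i(t),\qquad x_i(t)-Y_i(t)=\phi_i(t)+Q_i(t-1)-Q_i(t).\tag{7}$$

## 5. Theoretical Results

Let $\Lambda=\min\{N\ln(2N),\sqrt{mNT}\}$.

**Theorem 1.** *For every $N,m,\xi,T$ and every $f$ satisfying Assumption 1, QTI is anytime fair. With probability at least $1-\delta$,*

$$\mathrm{Reg}_T\le CL\Big((\Gamma+\sqrt m)\sqrt{T\ln(e/\delta)}+\Lambda\Big).\tag{8}$$

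*When run with $\delta=1$, it satisfies*

$$\mathbb E\,\mathrm{Reg}_T\le CL\big((\Gamma+\sqrt m)\sqrt T+\Lambda\big).\tag{9}$$

*For $f(z)=Lz$, the term $\sqrt m$ can be omitted from (9).*

We first bound the queues on every sample path. We then bound the cost of learning and combine the two estimates.

### 5.1 Lyapunov-drift Analysis

**Lemma 3.** *Every arm due in round $t$ belongs to $F(t)$, and (2) holds. Moreover, if a pulled arm $i$ has $w_i(t)\ge1$, then the round is active and $w_i(t)\le w_j(t)$ for every unpulled arm $j$.*

*Proof.* Suppose $n_i(t-1)\ge A_i(t-1)$ for all $i$. Then due arms lie in $F(t)$, so there are at most $m$ of them. Pulling them gives $n_i(t)\ge A_i(t)$ for all $i$. Induction proves the first two claims.

A second induction gives $Q_i(t)\le n_i(t)-\xi_it+1$, because $x_i(t)\ge\xi_i$ and the right side is positive by (2). A due arm has $n_i(t-1)\le A_i(t)-1<\xi_it$, and therefore

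$$w_i(t)\le n_i(t-1)-\xi_it+1<1.$$

So a pulled arm with $w_i(t)\ge1$ was chosen by the second rule of Step 3. □

**Lemma 4.** *On every run, $\|Q(T)\|_1\le C\Lambda$.*

*Proof.* We prove the two bounds in $\Lambda$ separately.

*The square-root bound.* Since $\|Y(t)-x(t)\|_2^2\le2m$,

$$\|Q(t)\|_2^2\le\|Q(t-1)\|_2^2+2Q(t-1)\cdot(Y(t)-x(t))+2m.$$

We claim that the inner product is at most $2m$. In a resting round, Lemma 3 gives $Q_i(t-1)<2$ for every pulled arm, which suffices. In an active round, $Y(t)-x(t)$ has sum zero and positive mass at most $m$. It is nonnegative on pulled arms $i$ and nonpositive on unpulled arms $j$, and Lemma 3 gives $Q_i(t-1)\le Q_j(t-1)+2$. This proves the claim. Hence $\|Q(T)\|_2^2\le6mT$ and $\|Q(T)\|_1\le\sqrt{6mNT}$.

*The logarithmic bound.* Let $Q_{\max}=\max_{i,t\le T}Q_i(t)$. For $\theta\ge0$, define

$$g_t(\theta)=\sum_i(Q_i(t)-\theta)^++(N-m)\theta,\qquad g=\max_{0\le t\le T}g_t.$$

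These functions are convex and piecewise linear, with slopes in $[-m,N-m]$.

Take $\theta\in(2,Q_{\max})$ such that $g$ is differentiable at $\theta$ and $\theta\pm2$. Let $t$ be the first time with $g_t(\theta)=g(\theta)$. Since $\theta<Q_{\max}$, we have $t\ge1$. With $S=\{i:Q_i(t)>\theta\}$,

$$0<g_t(\theta)-g_{t-1}(\theta)\le\sum_{i\in S}(Y_i(t)-x_i(t)).$$

Thus $S$ contains a pulled arm $i$, and $w_i(t)>\theta-1>1$. By Lemma 3, the round is active and every unpulled arm has a queue above $\theta-1$. Counting $i$, at least $N-m+1$ queues exceed $\theta-1$.

Since $Y(t)-x(t)$ has sum zero, some unpulled arm $j$ lies outside $S$, so $w_j(t)\le\theta$. By Lemma 3, every pulled arm has a queue of at most $\theta+1$. Hence at most $N-m-1$ queues exceed $\theta+1$.

It follows that $g_t$ has slope at most $-1$ on $(\theta-2,\theta-1)$ and at least $1$ on $(\theta+1,\theta+2)$. Also, $g_t\le g$ with equality at $\theta$, so $g'(\theta)$ is a subgradient of $g_t$ there. For either choice of sign, convexity gives

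$$g(\theta)\pm2g'(\theta\pm2)\ \ge\ g(\theta\pm2)\ \ge\ g_t(\theta\pm1)+1\ \ge\ g(\theta)\pm g'(\theta)+1.$$

Rearranging,

$$1-g'(\theta+2)\le\tfrac12\big(1-g'(\theta)\big),\qquad 1+g'(\theta)\ge2\big(1+g'(\theta-2)\big).\tag{10}$$

Choose $\theta_0\in(2,3)$ so that $g$ is differentiable at every $\theta_j=\theta_0+2j$, $j\ge-1$. Put $\ell=\lceil\log_2(N+1)\rceil$ and suppose $\theta_{2\ell}<Q_{\max}$. Applying the first inequality of (10) $\ell$ times gives $g'(\theta_\ell)\ge0$. Applying the second $\ell$ times then gives $g'(\theta_{2\ell})\ge2^\ell-1\ge N$, which is impossible. So $Q_{\max}\le4\ell+3$. □

### 5.2 Bandit Analysis

For $\kappa>0$, define $v_i(t)=(x_i(t)-\phi_i(t)-x_i^*)^+$ and

$$W_t^-=\sum_i(x_i^*-\xi_i)(\mu_i-U_i(t))^+,\qquad W_t^+=\sum_iv_i(t)(U_i(t)-\mu_i)^+.$$

In an active round, $(x^*-x(t))\cdot U(t)\le0$. Splitting $x^*-x(t)$ into its positive and negative parts gives

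$$(x^*-x(t))\cdot\mu\le(x^*-x(t))\cdot(\mu-U(t))\le W_t^-+W_t^++\sum_i\phi_i(t).\tag{11}$$

For $\kappa=0$, set $W_t^\pm=0$. Then (11) still holds, since $x(t)=x^*$ in active rounds. Lemmas 5 and 6 concern $\kappa>0$.

Extend the observations of each arm to an infinite i.i.d. sequence, and put $D_{i,n}^\pm=\sup_{k\ge n}\pm(\bar\mu_{i,k}-\mu_i)$. For $z\ge0$, Hoeffding's lemma shows that $\exp(\pm4zk(\bar\mu_{i,k}-\mu_i)-2kz^2)$ is a supermartingale in $k$. Ville's inequality gives $\Pr(D_{i,n}^\pm>z)\le e^{-2nz^2}$. Integrating,

$$\mathbb E(D_{i,n}^\pm-z)^+\le n^{-1/2}e^{-2nz^2}.\tag{12}$$

All sums over $n$ below range over $1,2,4,8,\dots$.

**Lemma 5.** $\mathbb E\sum_{t\le T}W_t^-\le C\delta\kappa\sqrt{hT}$.

*Proof.* The radius decreases in $n$, so $(\mu_i-U_i(t))^+\le\sum_n(D_{i,n}^--\mathrm{rad}(2n,t))^+$. By (12),

$$\mathbb E(\mu_i-U_i(t))^+\le e^{-\gamma}\sum_nn^{-1/2}\min\{1,2hn/t\}\le Ce^{-\gamma}\sqrt{h/t}.$$

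The last step sums two geometric series that meet at $n=t/(2h)$. Now sum over $i$ and $t$, using $\sum_i(x_i^*-\xi_i)=s$ and $se^{-\gamma}\le\delta\kappa$. □

The next lemma is where the mandatory samples reduce the regret.

**Lemma 6.** *There is a random variable $X\ge0$ with $\mathbb EX\le C\delta\kappa\sqrt{hT}$ such that*

$$\sum_{t\le T}W_t^+\le C\kappa\sqrt{\gamma hT}+N+X.$$

*Proof.* We have $v_i(t)\le x_i(t)-\xi_i$, $v_i(t)\le1-x_i^*$ and $v_i(t)\le x_i(t)-\phi_i(t)$. Together with (7), these give

$$\sum_iv_i(t)\le\kappa,\qquad v_i(t)\le c_i,\qquad\sum_{t'\le t}v_i(t')\le n_i(t).\tag{13}$$

Put $\Delta_t=\sqrt{\gamma h/t}$. By (13), $\sum_{t,i}4\Delta_tv_i(t)\le8\kappa\sqrt{\gamma hT}$. It remains to bound

$$\sum_{i,t}v_i(t)\big(U_i(t)-\mu_i-4\Delta_t\big)^+.\tag{14}$$

By (13), the terms with $n_i(t-1)=0$ contribute at most $N$.

Fix an arm $i$ and a power of two $n$, and consider the group of rounds with $n\le n_i(t-1)<2n$. By (2), these rounds satisfy $\xi_it\le3n$. Thus $t\le\tau:=\min\{T,3n/\xi_i\}$, where $3n/0=\infty$. Write

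$$u_n=hn/T,\qquad u=hn/\tau=\max\{u_n,\ \xi_ih/3\}.$$

*The weight of a group.* By (13), the sum of $v_i(t)$ over the group is at most $\min\{2n,c_i\tau\}$. We claim that

$$\min\{2n,c_i\tau\}\le6n\min\{1,c_ih\}=6nhp_ie^{\xi_ih}.\tag{15}$$

If $\xi_ih>1/2$, this follows from $u>1/6$ and $\tau=nh/u$. Otherwise $d_i\ge1/2$, and (4) gives $\min\{c_i,1/h\}\le e^{1/2}s/3<s$. Hence $\min\{c_i,1/h\}=\min\{d_i,1/h\}\ge1/(2h)$, and the right side of (15) is at least $3n$.

*The index error in a group.* Throughout the group,

$$(U_i(t)-\mu_i-4\Delta_t)^+\le\big(D_{i,n}^+-\mathrm{rad}(n,\tau)-2\Delta_\tau\big)^++2\big(\mathrm{rad}(n,\tau)-\Delta_\tau\big)^+.\tag{16}$$

Here $\Delta_\tau^2=\gamma u/n$ and $\mathrm{rad}(n,\tau)^2=(\gamma+\ln^+(1/u))/n$. Let $\omega(u)=u^{-1/4}e^{-4u}$.

By (12), the first term of (16) has expectation at most $n^{-1/2}e^{-2\gamma-8\gamma u}\le\delta n^{-1/2}\omega(u)$. The second term is deterministic and vanishes for $u\ge1$. For $u<1$ it is at most $C\sqrt\gamma\,n^{-1/2}\omega(u)$, because $1+\ln(1/u)\le2u^{-1/2}$.

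*Summing the groups.* Since $\omega(u)\le u_n^{-1/4}e^{-u_n}e^{-\xi_ih}$,

$$\sum_n6nhp_ie^{\xi_ih}\cdot n^{-1/2}\omega(u)\le6p_i\sqrt{hT}\sum_nu_n^{1/4}e^{-u_n}\le Cp_i\sqrt{hT}.\tag{17}$$

The last sum is bounded by a universal constant because the $u_n$ form a geometric sequence of ratio 2.

Only arms in $B=\{i:x_i^*<1\}$ contribute to (14). All but at most one of them have $x_i^*=\xi_i$, so $p(B)\le d(B)\le N-m+1$. With (4), this gives $p(B)\le2\kappa$.

Let $X$ be the sum, over $i\in B$ and $n$, of the first term of (16) times the right side of (15). By (17), $\mathbb EX\le C\delta\kappa\sqrt{hT}$. Likewise, the second terms contribute at most $C\kappa\sqrt{\gamma hT}$. □

Put $W=\sum_{t\le T}(W_t^-+W_t^+)$ and $M=\max_{t\le T}\big|\sum_{\tau\le t}Y(\tau)\cdot(r(\tau)-\mu)\big|$.

**Lemma 7.** *On every run, $\mathrm{Reg}_T\le L\big(W+2\|Q(T)\|_1+3N+2M\big)$.*

*Proof.* Round 1 is active. Let $t_1$ be the last active round, so that $R(t_1)\le z^*t_1+m$. Afterwards only due arms are pulled. By Lemmas 2 and 3, arm $i$ receives at most $\xi_i(T-t_1)+2$ further pulls. Thus

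$$R(T)\le T\max\{z^*,a\}+3N+2M.$$

Let $t_0$ be the last resting round, or $0$ if there is none. Then $R(t_0)\ge z^*t_0-m$. In later rounds both $x(t)$ and $Y(t)$ have sum $m$, so (7) gives

$$\sum_{t>t_0}\sum_i\phi_i(t)=\|Q(T)\|_1-\|Q(t_0)\|_1,\qquad\sum_{t>t_0}(x(t)-Y(t))\cdot\mu\le\|Q(T)\|_1.$$

Combining these with (11),

$$\sum_{t>t_0}\big(b-Y(t)\cdot\mu\big)\le W+2\|Q(T)\|_1.\tag{18}$$

Therefore $R(T)\ge T\min\{z^*,b\}-m-W-2\|Q(T)\|_1-2M$. Apply Lemma 1. □

*Proof of Theorem 1.* Fairness is Lemma 3. If $mT<N$, then $\mathrm{Reg}_T\le LmT\le2L\Lambda$ and we are done. Otherwise $N\le2\Lambda$.

Doob's inequality gives $\mathbb EM\le\sqrt{mT}$, and Hoeffding's maximal inequality gives $\Pr(M>z)\le2e^{-2z^2/(mT)}$. For $\delta=1$ we have $\kappa\sqrt{\gamma h}=\Gamma$, so (9) follows from Lemmas 4–7.

For general $\delta$, we have $\kappa\sqrt{\gamma h}\le\Gamma\sqrt{\ln(e/\delta)}$. By Markov's inequality, $X+\sum_tW_t^-\le C\kappa\sqrt{hT}$ with probability at least $1-\delta/2$. Also, $M\le\sqrt{mT\ln(4/\delta)/2}$ with probability at least $1-\delta/2$. This proves (8). When $\kappa=0$, both arguments apply with $W=0$.

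For $f(z)=Lz$, we have $z^*=m$ and no round is resting. The expected regret is then $L$ times the expectation of the left side of (18) with $t_0=0$, so $M$ does not appear. □

### 5.3 Connection with Previous Results

Since $\Gamma\le\sqrt{3mN}$ and $\Lambda\le\sqrt{mNT}$, Eq. (8) gives $\mathcal O(L\sqrt{mNT\ln(e/\delta)})$ for every horizon. So the factor $NT$ inside the logarithm of (1) is unnecessary, even under the stronger constraint (2).

For $m=1$ and linear $f$, a standard reduction gives expected regret $\mathcal O(L(\sqrt{sNT}+N))$: fix the mandatory pulls and run MOSS in the remaining rounds. This captures the smaller budget but not the value of the mandatory samples.

For $m>1$, fixing the mandatory pulls can cause linear regret. Take $N=3$, $m=2$ and $\xi_i=1/2$. Any fixed fair schedule fills both slots in at least $T/2-\mathcal O(1)$ rounds, so some arm is shut out of $T/6-\mathcal O(1)$ rounds. If that arm alone gives reward, the benchmark pulls it in every round. This is why QTI uses its template only for deadlines.

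## 6. A Matching Lower Bound

Let $V=\sum_i(\xi_iT-n_i(T))^+$ be the total shortfall at the horizon. An anytime fair algorithm has $V\le N$.

**Theorem 2.** *Fix any $N,m,\xi,T$ and any algorithm, possibly randomized.*

*(a) Let $f(z)=Lz$. If $\mathbb EV\le\kappa T/1000$ on all Bernoulli instances, then on some Bernoulli instance*

$$\mathbb E\,\mathrm{Reg}_T\ge\frac LC\min\{\kappa T,\ \Gamma\sqrt T\}.$$

*(b) Let $f(z)=L\min\{z,m/2\}$. If all arms are Bernoulli$(1/2)$, then $\mathbb E\,\mathrm{Reg}_T\ge L\sqrt{mT/32}$.*

We may assume that exactly $m$ arms are pulled in each round. Adding pulls and ignoring their outcomes increases neither $V$ nor the regret for these objectives. Part (a) is trivial for $\kappa=0$, by taking all means zero, so we assume $\kappa>0$ in its proof.

### 6.1 Design of the Hard Instances

In Case I below, the learner must find where to place its free pulls. In Case II, it must find which arms to leave out.

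| | Case I: $s\le2(N-m)$ | Case II: $s>2(N-m)$ |
|---|---|---|
| $k$ | $s$ | $N-m$ |
| $\eta$ | $+1$ | $-1$ |
| $Z_i$ | $n_i(T)-\xi_iT$ | $T-n_i(T)$ |
| $H$ | $h$ | $\ln(es/\kappa)$ |
| $\pi_i$ | $p_i$ | $\kappa d_i/(3s)$ |
| $\theta_i$ | $\min\{c_i,1/h\}/4$ | $d_i/4$ |

Put $\beta_i=\min\{d_i,k\}$. In both cases $k\ge\kappa$, $\sum_iZ_i=kT$, $\pi_i\le\beta_i$ and $\theta_i\le\beta_i/4$.

**Lemma 8.** *We have $\kappa\sqrt H\ge\Gamma/3$. Moreover, there is a set $J$ of arms with $d_i>0$ on $J$, $d(\mathcal N\setminus J)\ge k$, and $k/15\le\pi(J)\le k/3$.*

*Proof.* In Case I, $\ln(es/\kappa)<2$, which gives the first claim. Start with singleton sets of arms, and merge two sets whenever their total $d$-weight is at most $N-m$. The total weight is at most $3(N-m)$, so at most five sets remain. By (4), one of them, $J$, has $s/15\le p(J)\le s/3$. Its complement has $d$-weight at least $s$.

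In Case II, considering $\xi_i\le1/2$ and $\xi_i>1/2$ separately shows that $p_i\le2d_i/h$. Since $\sum_id_i\le3s/2$, Eq. (4) gives $h\le9$ and hence the first claim. Let $\mathcal N\setminus J$ be a minimal set of $d$-weight at least $k$. Then $s-1\le d(J)\le s$. As $s>2$, this gives $k/6\le\pi(J)\le k/3$.

In both cases, removing arms with $d_i=0$ from $J$ changes none of these sums. □

Draw $G\subseteq J$ by including each $i$ independently with probability $q_i=\pi_i/(2\beta_i)\le1/2$. Let $\sigma_i$ be $1$ on $G$, $-1$ on $J\setminus G$, and $0$ outside $J$. The arms are Bernoulli with means

$$\mu_i=\tfrac12+\eta\varepsilon\sigma_i,\qquad\varepsilon=\tfrac15\min\{1,\sqrt{H/T}\}.$$

Expectations below include the draw of $G$.

### 6.2 Regret on the Hard Instances

Let $S_i$ be the projection of $Z_i$ onto $[0,d_iT]$. In both cases $\sum_i|S_i-Z_i|=V$. For $i\in J$, let $\mathcal B_i$ be the event $\{\beta(G\setminus\{i\})\le k/2\}$, and put

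$$K_i=\mathbb 1\{i\notin G\}\,S_i+\mathbb 1\{i\in G\}\,(\beta_iT/2-S_i)^+.$$

**Lemma 9.** $\mathbb E\,\mathrm{Reg}_T\ge L\varepsilon\,\mathbb E\big[\sum_{i\in J}\mathbb 1_{\mathcal B_i}K_i-2V\big]$.

*Proof.* Substitute $y=x-\xi$ in Case I and $y=\mathbf 1-x$ in Case II. This maps $\mathcal P$ onto $\{0\le y\le d:\sum_iy_i=k\}$. On the hyperplane $\sum_ix_i=m$, the reward $x\cdot\mu$ equals $\varepsilon y\cdot\sigma$ plus a term that does not depend on $x$. Since $d(\mathcal N\setminus J)\ge k$, the largest feasible value of $y\cdot\sigma$ is $\min\{k,d(G)\}$. Hence $\mathbb E\,\mathrm{Reg}_T=L\varepsilon\,\mathbb E\rho$, where

$$\rho=T\min\{k,d(G)\}-Z\cdot\sigma\ \ge\ T\min\{k,d(G)\}-S(G)+S(J\setminus G)-V.$$

Let $G'=\{i\in G:\mathcal B_i\text{ holds}\}$. It suffices to prove

$$T\min\{k,d(G)\}-S(G)\ge\sum_{i\in G'}(\beta_iT/2-S_i)^+-V.\tag{19}$$

If $d(G)\le k$, this follows term by term from $S_i\le d_iT$ and $\beta_i\le d_i$.

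Suppose $d(G)>k$. The left side of (19) is at least $-V$, because $S(G)\le kT+V$. For $i\in G'$, every $j\in G\setminus\{i\}$ has $\beta_j<k$ and thus $\beta_j=d_j$. So $d(G\setminus\{i\})\le k/2$. Two members of $G'$ would therefore force $d(G)\le k$, and hence $|G'|\le1$. If $G'=\{i\}$, the left side is also at least $kT/2-S_i\ge\beta_iT/2-S_i$. These two lower bounds imply (19). □

**Lemma 10.** *For every $i\in J$, $\mathbb E[K_i\mid G\setminus\{i\}]\ge\pi_iT/16$.*

*Proof.* Fix $G\setminus\{i\}$. Generate in advance the algorithm's random seed and, for each arm, the list of rewards that its successive pulls will return. Let $P_0$ and $P_1$ be the laws of these data when $i\notin G$ and $i\in G$, respectively. Let $E=\{Z_i\ge\theta_iT\}$.

The event $E$ depends on the list of arm $i$ only through its first $\nu$ entries, for the following $\nu$. In Case II, take $\nu=T$. In Case I, take $\nu=\lceil(\xi_i+\theta_i)T\rceil-1$, since the decision to make pull number $\nu+1$ precedes its outcome.

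One entry has $\chi^2$-divergence $4\varepsilon^2/(1/4-\varepsilon^2)\le H/T$ between the two laws. The Cauchy–Schwarz inequality therefore gives

$$P_1(E)^2\le e^{\nu H/T}P_0(E).$$

The factor $e^{\nu H/T}$ is at most $e^{\xi_ih+1/4}$ in Case I and equals $es/\kappa$ in Case II. In both cases $\theta_iP_0(E)\ge\pi_iP_1(E)^2/6$.

On $E$ we have $S_i\ge\theta_iT$, and off $E$ we have $S_i\le\beta_iT/4$. The conditional expectation of $K_i$ is thus at least

$$\frac{\theta_iT}2P_0(E)+\frac{q_i\beta_iT}4\big(1-P_1(E)\big)\ge\frac{\pi_iT}{12}\big(P_1(E)^2+1-P_1(E)\big)\ge\frac{\pi_iT}{16}.\qquad\square$$

*Proof of Theorem 2.* Since $\mathbb E\beta(G)\le k/6$, Markov's inequality gives $\Pr(\mathcal B_i)\ge2/3$. The event $\mathcal B_i$ depends only on $G\setminus\{i\}$. By Lemmas 8–10,

$$\mathbb E\,\mathrm{Reg}_T\ge L\varepsilon\Big(\frac{kT}{360}-\frac{\kappa T}{500}\Big)\ge\frac{L\varepsilon\kappa T}{1300}\ge\frac{L}{19500}\min\{\kappa T,\Gamma\sqrt T\}.$$

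Some value of $G$ attains at least this average, which proves (a).

For (b), $\mathrm{Reg}_T=L(mT/2-R(T))^+$, and $R(T)$ is Binomial$(mT,1/2)$. The expected regret is therefore $L/4$ times the mean absolute value of a sum of $mT$ independent signs. By Khintchine's inequality, that mean is at least $\sqrt{mT/2}$. □

**Corollary 1.** *The minimax expected regret of anytime fair algorithms is*

- *$\Theta(L\Gamma\sqrt T)$ for $f(z)=Lz$, whenever $\Gamma\sqrt T\ge100N\ln(2N)$;*
- *$\Theta\big(L(\Gamma+\sqrt m)\sqrt T\big)$ for the worst $f$ satisfying Assumption 1, whenever $\max\{\Gamma,\sqrt m\}\sqrt T\ge100N\ln(2N)$.*

*The constants are universal. The same rates hold if only $\mathbb EV\le N$ is required.*

*Proof.* The upper bounds follow from Theorem 1. If $\Gamma\sqrt T\ge100N\ln(2N)$, then $\Gamma^2\le3\kappa N$ gives $\kappa T\ge1000N$ and $\Gamma\sqrt T\le\kappa T$. So Theorem 2(a) gives the first lower bound. For the second, use the first if $\Gamma\ge\sqrt m$, and Theorem 2(b) otherwise. □

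Chen et al. (2025) take $f$ to be strictly concave, which does not change the worst-case rate. Both objectives in Theorem 2 are uniform limits of strictly concave $L$-Lipschitz functions. Changing $f$ by at most $\zeta$ changes the regret by at most $2T\zeta$.

## 7. Evaluation of the Quota Coefficient

**No quotas.** Here $s=m$ and $h=3N/m$. So $\Gamma=\sqrt{3mN}$ for $m\le N/2$, and $\Gamma=\Theta\big((N-m)\sqrt{\ln(N/(N-m))}\big)$ for $N/2<m<N$. These are the known unconstrained rates (Zimmert et al., 2019).

**Equal quotas.** Let $m\le N/2$, $s\ge1$ and $\xi_i=\xi_0>0$. Then $\psi(2)>s/3$, so $h>2$, and (4) becomes $\xi_0he^{\xi_0h}=3(m-s)/s$. Hence $\xi_0h=\Theta(\ln(1+3(m-s)/s))$ and

$$\Gamma=\Theta\Big(s\sqrt{\frac Nm\ln\frac{em}s}\Big).$$

For $s=1$ and $N\ge m^2$, the minimax regret at long horizons is $\Theta(L\sqrt{(N/m)T\ln(em)})$. This is smaller than $L\sqrt{mNT}$ by a factor of order $m/\sqrt{\ln(em)}$.

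**Unequal quotas.** Keep $s=1$ and $m\le N/2$, with $N$ even. Give half of the arms quota $0$ and the others quota $2(m-1)/N$. Then $\psi(u)\ge N/(2u)$, so $\Gamma=\Theta(\sqrt N)$. Comparing with equal quotas shows that the minimax rate is not a function of $N$, $m$ and $s$ alone.

## 8. Conclusions and Future Works

We have determined the minimax expected regret of fair combinatorial bandits with a concave objective, for every quota vector and all horizons above an explicit threshold. A deterministic algorithm attains it while meeting every rounded-down quota in every round. Above the threshold, this costs only a constant factor more than meeting the quotas in expectation at the horizon.

We have not shown that the additive term $\Lambda$ is necessary, or that the dependence on $\delta$ in (8) is optimal for each quota vector. Finding the corresponding coefficient for the knapsack extension of Chen et al. (2025) is a further problem.
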